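# Online Bandit Learning against a Memory-Bounded Adversary: from Pure Exploration to Policy Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Arora, Dekel and Tewari showed that mini-batching turns any bandit regret bound into a policy regret bound against adversaries with memory $m$. We show that policy regret is in fact governed by the cost of pure exploration. Let $N(\varepsilon)$ be the number of noisy evaluations needed to find an $\varepsilon$-optimal action of one fixed loss function. For every convex loss class that contains the constants, the minimax policy regret over $T$ rounds is $\inf_\varepsilon\{\varepsilon T+mN(\varepsilon)\}$, up to an additive constant and factors logarithmic in $T$ and in the number of actions. The upper bound uses a black-box reduction that matches mini-batching up to a constant and can be polynomially better. It improves $T^{2/3}$ to $\tilde\Theta(\sqrt T)$ for strongly convex quadratic losses with interior minimizers, and to $\tilde\Theta(T^{\beta/(2\beta-1)})$ under smoothness of order $\beta\ge3$. The lower bound is a reduction in the opposite direction.

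## 1. Introduction

A bandit player picks an action $X_t$ from a set $\mathcal X$ on each of $T$ rounds and sees only the loss it pays. If the environment reacts to the player, that loss also depends on earlier actions. Following Arora et al. (2012), we let an adversary fix functions $f_t:\mathcal X^t\to[0,1]$ before the game, so that the player pays $f_t(X_1,\dots,X_t)$. The adversary is *$m$-memory-bounded* if each $f_t$ depends only on its last $m+1$ arguments. Write $\ell_t(x)=f_t(x,\dots,x)$. The player's *policy regret* is

$$\mathbb E\sum_{t=1}^T f_t(X_1,\dots,X_t)-\inf_{y\in\mathcal X}\sum_{t=1}^T\ell_t(y).$$

The main theorem of Arora et al. takes a bandit algorithm with standard regret $R(J)$ over $J$ rounds and holds each of its actions for $T/J$ rounds. The policy regret is then at most

$$\frac TJ R(J)+mJ+\frac TJ. \tag{1}$$

This can be wasteful. An informative but expensive action is held for a whole mini-batch, although $m+1$ rounds suffice to read its loss.

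We ask what the best possible bound is for each loss class. Fix a class $\mathcal L$ of functions from $\mathcal X$ to $[0,1]$. An *$(m,\mathcal L)$-adversary* is an $m$-memory-bounded adversary with $\ell_t\in\mathcal L$ for all $t$. We place the structure on $\ell_t$ because a condition on the last argument alone would permit $f_t=g(x_{t-1})$ for an arbitrary $g$. Let $V(T,m)$ be the minimax policy regret against these adversaries. We take $T\ge2$. Except in Section 4.1, $m\ge1$ is known to the player. All functions and strategies are assumed measurable.

Now consider a problem with no adversary. A *noisy evaluation* of a fixed unknown function $\ell$ at $x$ returns $\ell(x)$ plus independent standard Gaussian noise. An action $x$ is *$\varepsilon$-optimal* if $\ell(x)\le\inf\ell+\varepsilon$. Let $N(\varepsilon)$ be the least $n\ge0$ such that some adaptive randomized procedure, using at most $n$ noisy evaluations, returns an $\varepsilon$-optimal action with probability at least $3/4$ for every $\ell\in\mathcal L$. Define

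$$\Psi(T,m)=\inf_{\varepsilon>0}\{\varepsilon T+mN(\varepsilon)\}.$$

Our main result (Theorem 3) says that $V$ and $\Psi$ agree up to logarithmic factors and an additive constant, whenever $\mathcal X$ is finite and $\mathcal L$ is convex and contains the constants. It rests on two reductions that hold for arbitrary action sets. The first turns any player into a pure exploration procedure. The second replaces $R(J)$ in Eq. (1) by the regret of an algorithm that explores for free.

The gain over Eq. (1) can be polynomial. We exhibit a class on which Eq. (1) is $\Omega(T^{3/4})$ for *every* base algorithm, while our bound is $\tilde O(T^{2/3})$. We also obtain tight exponents below $2/3$ for highly smooth, strongly convex losses. We then extend the reduction to unknown memory and to switching competitors.

### 1.1. Related Work

Arora et al. (2012) asked how tight their bounds are. The answers so far concern particular classes. For $k$ arms with switching costs, Dekel et al. (2014) proved a lower bound of order $k^{1/3}T^{2/3}/\log T$, building on Cesa-Bianchi et al. (2013). Gan (2026) determined the exact order, $k^{1/3}T^{2/3}/\log^{2/3}(2+T/k)$ for $k\le T$, and so showed that mini-batching loses a logarithmic factor there. We do not improve that bound. Dong & Tan (2024) treat combinatorial bandits with switching costs, and Cesa-Bianchi et al. (2026) characterize all feedback graphs. We know of no earlier characterization for general loss classes. Our lower bound uses the multi-scale random walk of Dekel et al., but replaces their divergence calculation by a simulation that works for any class.

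Rates of order $\sqrt T$ are known in bandit control and convex optimization with memory (Cassel & Koren, 2020; Sun et al., 2023). They rely on the loss varying regularly with past actions. We allow arbitrary dependence on the previous $m$ actions.

Our upper bound borrows several ideas. Avner et al. (2012) studied bandits in which exploration is decoupled from exploitation. Cesa-Bianchi et al. (2013) placed short exploration intervals at random times within epochs, in an algorithm for finitely many arms. Theorem 2 is a black-box form of that device. Lemma 1 adapts the information-theoretic method of Russo & Van Roy (2016) and Bubeck et al. (2015). Lemma 2 is close in spirit to work on the decision-estimation coefficient (Foster et al., 2022; 2023; Chen et al., 2024), which relates stochastic and adversarial learning over convex classes without memory.

## 2. Policy Regret and Pure Exploration

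We start with the negative result: a player with small policy regret can be used as a pure exploration procedure. Set $b=\lfloor\log_2T\rfloor+1$ and $\lambda=1/(100b)$.

**Theorem 1.** *Let $h:\mathcal X\to[0,1/4]$ and $\mathcal G\subseteq[0,1]^{\mathcal X}$ satisfy $h+\lambda g+c\in\mathcal L$ for all $g\in\mathcal G$ and $c\in[0,1/2]$. Suppose that a player has policy regret at most $B>0$ against every $(m,\mathcal L)$-adversary. Then some procedure makes at most $100bB/m$ noisy evaluations of an unknown $g\in\mathcal G$ and, with probability at least $3/4$, returns a $(10B/T)$-optimal action for $h+\lambda g$.*

*Proof.* We define a random adversary and then simulate it.

Let $\rho(t)$ be $t$ minus the largest power of two that divides $t$. The intervals $(\rho(t),t]$ have at most $b$ different lengths, and those of equal length are disjoint. Each round therefore lies in at most $b$ of them.

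Draw $W_0$ uniformly from $[1/8,3/8]$ and put $W_t=W_{\rho(t)}+\xi_t$, with independent $\xi_t\sim\mathcal N(0,2\lambda^2)$. Let $\mathcal E$ be the event that every $W_t$ lies in $[0,1/2]$. Since $W_t-W_0$ is a sum of at most $b$ increments,

$$\Pr(\mathcal E^c)\le2T\exp\Big(-\frac1{256\,b\lambda^2}\Big)\le2^{b+1}e^{-39b}<0.01.$$

Write $u=h+\lambda g$. Call round $t$ *settled* if $X_s=X_t$ whenever $\max(1,t-m)\le s\le t$. On a settled round the loss is $u(X_t)+W_t$, clipped to $[0,1]$. On any other round it is $1$.

On $\mathcal E$ no clipping occurs, and this is an $(m,\mathcal L)$-adversary. Moreover, $u+W_t\le4/5$ on $\mathcal E$. If $U$ counts the unsettled rounds, the player's guarantee gives

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\Big(\frac U5+\sum_{t=1}^T\big(u(X_t)-\inf u\big)\Big)\Big]\le B.$$

Let $\hat X$ be the action played on a uniformly random round. By two applications of Markov's inequality, with probability at least $0.79$,

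$$U\le50B\quad\text{and}\quad u(\hat X)\le\inf u+10B/T. \tag{2}$$

We turn to the simulation. Let $\tilde X_t$ be the action on the latest settled round up to $t$, which exists because round 1 is settled. Put $\tilde X_0=X_1$ and $Y_t=W_t+\lambda g(\tilde X_t)$. The feedback on a settled round is the clipped value of $h(X_t)+Y_t$, so it suffices to generate the variables $Y_t$. They satisfy

$$Y_t-Y_{\rho(t)}=\xi_t+\lambda\big(g(\tilde X_t)-g(\tilde X_{\rho(t)})\big),$$

where $\xi_t$ is independent of $X_t$ and of all earlier variables.

If $\tilde X_t=\tilde X_{\rho(t)}$, we generate this increment without evaluating $g$. Otherwise we evaluate $g$ once at each of the two actions and multiply the difference by $\lambda$. In both cases the increment has exactly the right law. In place of $Y_0$ we use a uniform draw from $[1/8,3/8]$. This changes the law of the game by at most $4\lambda\le0.04$ in total variation, so Eq. (2) holds in the simulation with probability at least $3/4$.

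It remains to count evaluations. If $\tilde X_t\ne\tilde X_{t-1}$, then round $t$ is settled and the previous settled round used a different action. Hence the $m$ rounds just before $t$ are unsettled. It follows that $\tilde X$ changes at most $U/m$ times. Round $t$ needs evaluations only if $(\rho(t),t]$ contains a change, so at most $2bU/m$ evaluations are made. Under Eq. (2) this is at most $100bB/m$. The procedure returns $\hat X$, or stops with an arbitrary action if it would exceed that budget. $\square$

For the positive result we need a weaker kind of base algorithm. On round $j$, a *decoupled algorithm* chooses an action $Z_j$ and a query $Q_j$, both in $\mathcal X$. It observes only $\ell_j(Q_j)$ and is charged only $\ell_j(Z_j)$. It has regret at most $R(J)$ if

$$\mathbb E\sum_{j=1}^J\big(\ell_j(Z_j)-\ell_j(y)\big)\le R(J)$$

for every fixed sequence $\ell_1,\dots,\ell_J\in\mathcal L$ and every $y\in\mathcal X$. An ordinary bandit algorithm is the special case $Q_j=Z_j$.

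The *probing version* of a decoupled algorithm $\mathcal A$ uses $J$ blocks of length $\tau=\lfloor T/J\rfloor$, and plays arbitrarily on the leftover rounds. Let $S_j$ be the last $\tau-m$ rounds of block $j$. In that block the player does the following.

1. Obtain $(Z_j,Q_j)$ from $\mathcal A$, and independently draw $t_j$ uniformly from $S_j$.
2. Play $Q_j$ on rounds $t_j-m,\dots,t_j$, and $Z_j$ on the rest of the block.
3. Give $\mathcal A$ the loss observed on round $t_j$.

If $\tau\le m$, the player acts arbitrarily.

**Theorem 2.** *Let $\mathcal L$ be any class and let $\mathcal A$ be a decoupled algorithm with regret at most $R(J)$. Against every $(m,\mathcal L)$-adversary, the probing version of $\mathcal A$ has policy regret at most*

$$\frac TJR(J)+5mJ.$$

*In particular, if $m\le T$ and regret $CJ^q$ is attainable for every $J$, with $C\ge1$ and $0\le q<1$, then*

$$V(T,m)\le11\,m^{\frac{1-q}{2-q}}(CT)^{\frac1{2-q}}.$$

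*Proof.* If $\tau\le m$, then $T\le2mJ$ and there is nothing to prove. Otherwise fix $y\in\mathcal X$.

On round $t_j$ the last $m+1$ actions equal $Q_j$, so $\mathcal A$ receives exactly $\ell_{t_j}(Q_j)$. Conditionally on $t_1,\dots,t_J$, it faces a fixed sequence from $\mathcal L$. Since $t_j$ is independent of $Z_j$,

$$\mathbb E\sum_{j=1}^J\sum_{t\in S_j}\big(\ell_t(Z_j)-\ell_t(y)\big)=(\tau-m)\,\mathbb E\sum_{j=1}^J\big(\ell_{t_j}(Z_j)-\ell_{t_j}(y)\big)\le\frac TJR(J). \tag{3}$$

The player's loss equals $\ell_t(Z_j)$ on every $t\in S_j$ with $|t-t_j|>m$. There are at most $3m+1$ other rounds in each block, and fewer than $J$ leftover rounds. Together they add at most $(3m+2)J\le5mJ$.

For the last claim, take $J=\lceil(CT/m)^{1/(2-q)}\rceil$. $\square$

To connect the two theorems, we must obtain a decoupled algorithm from a pure exploration procedure. For a random function $\ell$ with finitely many possible values in $\mathcal L$, define

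$$\Gamma(\ell)=\min_x\mathbb E\,\ell(x)-\mathbb E\min_x\ell(x),\qquad v(\ell)=\max_x\operatorname{Var}\ell(x).$$

The first quantity is the value of knowing $\ell$ before acting. The second measures how much one query can reveal. In the rest of this section, $\mathcal X$ has $k\ge2$ elements and $I=\lceil\log_2(T^2\ln k)\rceil$.

**Lemma 1.** *Let $\mathcal L$ be convex and let $\alpha,\gamma\ge0$. If $\Gamma(\ell)\le\alpha+\gamma v(\ell)$ for every such random function, then for every $J$ some decoupled algorithm has regret at most $\alpha J+\frac\gamma2\ln k$.*

*Proof.* Consider algorithms that replace each observed value by a random bit with that mean. There are finitely many deterministic rules mapping past bits to pairs $(Z_j,Q_j)$, and the regret is bounded. By the minimax theorem, it suffices to find a good rule for each finitely supported distribution over loss sequences.

Fix such a distribution and let $Y$ minimize $\sum_j\ell_j$. Condition on the bits seen before round $j$, and put $\phi_y=\mathbb E[\ell_j\mid Y=y]$. Convexity gives $\phi_y\in\mathcal L$. Choose $Z_j$ to minimize $\mathbb E\phi_Y(x)$ and $Q_j$ to maximize $\operatorname{Var}\phi_Y(x)$. Writing $v_j=v(\phi_Y)$, the conditional regret on round $j$ is

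$$\min_x\mathbb E\phi_Y(x)-\mathbb E\phi_Y(Y)\le\Gamma(\phi_Y)\le\alpha+\gamma v_j.$$

Given $Y$, the next bit has mean $\phi_Y(Q_j)$. By Pinsker's inequality, its conditional mutual information with $Y$ is at least $2v_j$. The chain rule for mutual information gives $2\,\mathbb E\sum_jv_j\le\ln k$. Summing the regret over $j$ proves the claim. $\square$

**Lemma 2.** *Let $\mathcal L$ be convex and contain the zero function. For all $a\ge\varepsilon>0$ and every such random function,*

$$\Gamma(\ell)\le Ia+\frac1T+\frac{16\varepsilon^2N(\varepsilon)}a\,v(\ell).$$

*Proof.* Write $n=N(\varepsilon)$, $v=v(\ell)$ and $\bar\ell=\mathbb E\ell$. Fix a procedure that attains $N(\varepsilon)$, and let $P_g$ be the law of its observations and output when it evaluates $g$. Let $\ell'$ be an independent copy of $\ell$, and put

$$D=\min\frac{\ell+\ell'}2-\frac{\min\ell+\min\ell'}2\in[0,1].$$

Fix $u\ge\varepsilon$ and let $\theta=\varepsilon/u$, so that $\theta\ell,\theta\ell'\in\mathcal L$. If $D>u$, no action is $\varepsilon$-optimal for both $\theta\ell$ and $\theta\ell'$. In that case $P_{\theta\ell}$ and $P_{\theta\ell'}$ are at total variation distance at least $1/2$. One of them is then at distance at least $1/4$ from $P_{\theta\bar\ell}$, and by Pinsker's inequality the corresponding divergence is at least $1/8$.

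On the other hand,

$$\mathrm{KL}(P_{\theta\bar\ell}\,\|\,P_{\theta\ell})=\frac{\theta^2}2\sum_xn_x\big(\ell(x)-\bar\ell(x)\big)^2,$$

where $n_x$ is the expected number of evaluations at $x$ under $P_{\theta\bar\ell}$. The numbers $n_x$ do not depend on the value of $\ell$, so this divergence has mean at most $\theta^2nv/2$. Markov's inequality and a union bound give

$$\Pr(D>u)\le8nv\,\varepsilon^2/u^2. \tag{4}$$

Integrating over $u\ge a$ yields $\mathbb ED\le a+8nv\varepsilon^2/a$.

Now let $\ell^{(i)}$ be the average of $2^i$ independent copies of $\ell$. It takes values in $\mathcal L$, and $v(\ell^{(i)})=2^{-i}v$. Applying the bound on $\mathbb ED$ to $\ell^{(i)}$ gives

$$\mathbb E\min\ell^{(i+1)}-\mathbb E\min\ell^{(i)}\le a+2^{-i}\cdot8nv\varepsilon^2/a.$$

The sum over $0\le i<I$ is at most $Ia+16nv\varepsilon^2/a$. Finally, Hoeffding's maximal inequality gives

$$\min\bar\ell-\mathbb E\min\ell^{(I)}\le\mathbb E\max_x\big(\bar\ell(x)-\ell^{(I)}(x)\big)\le\sqrt{\frac{\ln k}{2^{I+1}}}\le\frac1T.$$

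Adding the last two bounds proves the lemma. $\square$

**Theorem 3.** *Let $\mathcal X$ have $k\ge2$ elements, and let $\mathcal L\subseteq[0,1]^{\mathcal X}$ be convex and contain the constant functions $0$ and $1$. For all $T\ge2$ and $m\ge1$,*

$$\frac{\Psi(T,m)}{1100\,b}\ \le\ V(T,m)\ \le\ 1+\Big(I+11(I\ln k)^{1/3}\Big)\Psi(T,m),$$

*where $b=\lfloor\log_2T\rfloor+1$ and $I=\lceil\log_2(T^2\ln k)\rceil$.*

*Proof.* Theorem 1 applies with $h=0$, $\mathcal G=\mathcal L$ and any $B>V(T,m)$, because $\lambda g+c$ is a convex combination of $g$ and a constant in $[0,1]$. It gives $N(1000bB/T)\le100bB/m$. Hence $\Psi\le1100bB$, which proves the lower bound.

For the upper bound, fix $\varepsilon>0$ and $s\ge1$. By Lemma 2 with $a=s\varepsilon$, Lemma 1 applies with $\alpha=Is\varepsilon+1/T$ and $\gamma=16\varepsilon N(\varepsilon)/s$. We claim that

$$V(T,m)\le\alpha T+5\sqrt{\gamma mT\ln k}. \tag{5}$$

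Let $z=\sqrt{\gamma T\ln k/(10m)}$. If $z\ge1$, Theorem 2 with $J=\lceil z\rceil$ gives the bound $\alpha T+15mz$. If $z<1$, take the algorithm of Lemma 1 for $J=1$ and play its action on all $T$ rounds. The policy regret is then at most $T(\alpha+\frac\gamma2\ln k)=\alpha T+5mz^2\le\alpha T+5mz$. Both cases imply Eq. (5).

Substituting $\alpha$ and $\gamma$, and using the inequality of arithmetic and geometric means,

$$V(T,m)\le1+Is\,\varepsilon T+20\sqrt{\frac{\ln k}s\cdot\varepsilon T\cdot mN(\varepsilon)}\le1+\Big(Is+10\sqrt{\frac{\ln k}s}\Big)\big(\varepsilon T+mN(\varepsilon)\big).$$

Set $s=\max\{1,(\ln k/I^2)^{1/3}\}$ and take the infimum over $\varepsilon$. $\square$

## 3. Applying the Results

Throughout this section $m\le T$. We first show that no choice of base algorithm lets Eq. (1) match Theorem 2. The example uses expensive but informative actions, as in the sparse linear bandits of Hao et al. (2020).

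**Corollary 1** (Separation from mini-batching). *For every $T$ there is a convex class that contains the constants, on at most $64T$ actions, with*

$$V(T,m)=O\big((m\ln T)^{1/3}T^{2/3}\big),$$

*for which Eq. (1) is $\Omega(m^{1/4}T^{3/4})$ for every bandit algorithm and every $J\le T$.*

*Proof.* Choose $p$ with $16T<2^p\le32T$. There is an *arm* $i$ for each nonzero vector in $\{0,1\}^p$, and a separate *test* $s$ for each vector in $\{0,1\}^p$. Write $i\cdot s\in\{0,1\}$ for the inner product modulo 2. Define functions $g_i$ and $w_0,w_1$, on arms $i'$ and tests $s$, by

$$g_i(i')=\tfrac14\mathbf 1\{i'\ne i\},\qquad g_i(s)=\tfrac12(1+i\cdot s),\qquad w_c(i')=\tfrac14,\qquad w_c(s)=\tfrac12(1+c).$$

Let $\mathcal L$ be the convex hull of these functions and the constants $0$ and $1$. Every arm is at least as good as every test.

Query a uniformly random test $s$, and estimate the loss of arm $i$ by $(-1)^{i\cdot s}\ell(s)$. The bits $i\cdot s$ are uniform and pairwise independent. So the estimate has mean $-1/4$ when $\ell=g_i$, and mean $0$ for every other generator. By linearity, its mean is $\ell(i)$ plus a term that does not depend on $i$. Exponential weights over the arms therefore has decoupled regret at most $\sqrt{2J\ln(32T)}$. Theorem 2 gives the bound on $V$.

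Now suppose that an ordinary bandit algorithm has regret $R\le J^{2/3}$ on $\mathcal L$. Under $P_0$, draw each loss independently and uniformly from $\{w_0,w_1\}$. Under $P_i$, independently replace each draw by $g_i$ with probability $\delta=J^{-1/3}/8$.

Under $P_0$, the expected number of tests played is at most $4R$, and some arm $i$ is played at most $1/16$ times in expectation. A test contributes at most $\delta^2$ to the divergence between the laws of the observations under $P_0$ and $P_i$. Arm $i$ contributes at most $2\delta$, and other arms contribute nothing. The divergence is thus at most $4R\delta^2+\delta/8\le1/8$, and the total variation distance is at most $1/4$.

Under $P_i$, the expected fraction of rounds spent on arm $i$ is therefore at most $5/16$. Every other action costs at least $\delta/4$ more in expectation. Hence $R\ge\frac{11}{64}\delta J\ge J^{2/3}/50$.

For every algorithm, then, Eq. (1) is at least $TJ^{-1/3}/50+mJ=\Omega(m^{1/4}T^{3/4})$. $\square$

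A polynomial gain also occurs in bandit convex optimization. Let $\mathcal X$ be the ball of radius 2 in $\mathbb R^d$. Fix an integer $\beta\ge3$ and numbers $0<\mu\le1/16$ and $H\ge0$. Let $\mathcal L$ consist of the $\beta$ times continuously differentiable functions $\ell:\mathcal X\to[0,1]$ such that:

- $\ell$ is $\mu$-strongly convex;
- its $\beta$-th derivative in every unit direction is at most $H$ in absolute value;
- $\langle\nabla\ell(x),x\rangle\ge0$ whenever $\|x\|=1$.

The last condition keeps the best action in the unit ball. The case $\beta=3$, $H=0$ gives quadratics with arbitrary, changing Hessians.

Bandit algorithms for smooth, strongly convex losses attain regret $\tilde O(\sqrt J)$ (Hazan & Levy, 2014). With noisy feedback this exponent is optimal even for quadratics (Shamir, 2013). Mini-batching turns it into $\tilde O(T^{2/3})$.

**Corollary 2** (Highly smooth bandit convex optimization). *For fixed $d,\beta,\mu$ and $H>0$,*

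$$V(T,m)=\tilde\Theta\Big(m^{\frac{\beta-1}{2\beta-1}}\,T^{\frac\beta{2\beta-1}}\Big).$$

*For quadratics, $V(T,m)=O(d\sqrt{mT\ln T/\mu})$, and $V(T,m)=\tilde\Theta(\sqrt{mT})$ for fixed $d$ and $\mu$.*

*Proof.* For the upper bounds we use the gradient estimator of Polyak & Tsybakov (1990), analyzed as in Bach & Perchet (2016) and Akhavan et al. (2020). Let $r$ be uniform on $[-1,1]$ and let $\zeta$ be uniform on the unit sphere. Choose a polynomial $K$ with $\mathbb E[r^iK(r)]=\mathbf 1\{i=1\}$ for $0\le i<\beta$. For $0<\delta\le1$, draw fresh independent $r,\zeta$ on each round and set

$$Q_j=Z_j+\delta r\zeta,\qquad G_j=\frac d\delta\,\ell_j(Q_j)K(r)\,\zeta.$$

Start from $Z_1=0$, and let $Z_{j+1}$ be the projection of $Z_j-2G_j/(\mu j)$ onto the unit ball.

For a constant $c_\beta$ depending only on $\beta$, we have $\|G_j\|\le c_\beta d/\delta$. By Taylor's theorem, the conditional mean $\bar G_j$ of $G_j$ is within $\Delta=c_\beta dH\delta^{\beta-1}$ of $\nabla\ell_j(Z_j)$. For $\|y\|\le1$, strong convexity and the update rule give, respectively,

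$$\ell_j(Z_j)-\ell_j(y)\le\langle\bar G_j,Z_j-y\rangle-\frac\mu4\|Z_j-y\|^2+\frac{\Delta^2}\mu,$$

$$\langle G_j,Z_j-y\rangle\le\frac{\mu j}4\big(\|Z_j-y\|^2-\|Z_{j+1}-y\|^2\big)+\frac{\|G_j\|^2}{\mu j}.$$

Taking expectations and summing, the distance terms telescope, and

$$R(J)\le\frac{c_\beta^2d^2}\mu\Big(H^2\delta^{2\beta-2}J+\frac{\ln(eJ)}{\delta^2}\Big).$$

Apply Theorem 2 with $J=\lceil(T/m)^{\beta/(2\beta-1)}\rceil$ and $\delta=J^{-1/(2\beta)}$. For quadratics, use $\delta=1$ and $J=\lceil d\sqrt{T\ln T/(\mu m)}\rceil$. If this $J$ exceeds $T$, the claimed bound is trivial.

For the lower bounds, apply Theorem 1 with $h(x)=\mu\|x\|^2$ and $\mathcal G=\{\frac12+\varphi,\frac12-\varphi\}$. Here, for some $0<\delta\le1$,

$$\varphi(x)=\min(\mu,H)\,\delta^\beta\sin(x_1/\delta),\qquad\text{or }\varphi(x)=\mu\delta x_1\text{ for quadratics}.$$

The gradient and Hessian of $\varphi$ have norm at most $\mu$, and its $\beta$-th directional derivatives are at most $H$. So the hypothesis of Theorem 1 holds.

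Let $\theta=\lambda\,\partial_1\varphi(0)$. The functions $h\pm\lambda\varphi$ vanish at the origin and have gradients of norm $\theta$ there. Their Hessians have norm at most $3\mu$. Each therefore has minimum at most $-\theta^2/(6\mu)$, while their average is nonnegative. For $\varepsilon<\theta^2/(6\mu)$ they share no $\varepsilon$-optimal action.

By Pinsker's inequality, distinguishing the two members of $\mathcal G$ with probability $3/4$ takes at least $1/(4\|\varphi\|_\infty^2)$ evaluations. Thus

$$V(T,m)\ge\min\Big\{\frac{T\theta^2}{60\mu},\ \frac m{400\,b\|\varphi\|_\infty^2}\Big\}.$$

Take $\delta=(m/T)^{1/(4\beta-2)}$, or $\delta=(m/T)^{1/4}$ for quadratics. This gives the stated rates up to a factor $O(\ln^2T)$. $\square$

## 4. Extensions

### 4.1. When $m$ is Unknown

Mini-batching does not use the value of $m$, and gives a bound of order $(m+1)(CT)^{1/(2-q)}$ from standard regret $CJ^q$. For $q\ge1/2$, the same conclusion follows from decoupled regret.

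**Theorem 4.** *Let $\mathcal L$ be convex. Suppose that decoupled regret $CJ^q$ is attainable for every $J$, with $C\ge1$ and $1/2\le q<1$. Then a single player has policy regret at most $40(m+1)(CT)^{1/(2-q)}$ against every $(m,\mathcal L)$-adversary, for all $m\ge0$.*

*Proof.* Put $B=(CT)^{1/(2-q)}$, so that $B\ge T^{2/3}$ and $CTB^{q-1}=B$. We may assume $B\le T/4$. Use $J=\lceil B\rceil\le2B$ blocks of length $\tau=\lfloor T/J\rfloor$, and note that $2\le\tau\le\sqrt B$.

For each level $i\ge1$ with $2^i\le\tau$, let $m_i=2^i-1$. Run a copy of the decoupled algorithm with horizon $J_i=\lceil4^{-i}J\rceil\le3\cdot4^{-i}B$, and restart it whenever that horizon ends. A copy keeps its current action and query until it receives feedback.

In each block, select level $i$ with probability $4^{-i}$, and select no level with the remaining probability. The selected copy is given one probe, exactly as in Theorem 2 with memory $m_i$. A master algorithm chooses the copy whose action is played on the other rounds. The master observes the average loss of the block.

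*The master.* We use mirror descent on the simplex with importance-weighted loss estimates $\hat c_j$. Following the multi-scale approach of Bubeck et al. (2017), the regularizer is $\sum_l\eta_l^{-1}p_l\ln p_l$. We take $\eta_l=l^{-2}J^{-1/2}$ and initial weights $w_l\propto2^{-l}$. The Bregman divergence from $p_j$ to its unprojected update is

$$\sum_l\frac{p_{j,l}}{\eta_l}\big(e^{-\eta_l\hat c_{j,l}}-1+\eta_l\hat c_{j,l}\big)\le\frac12\sum_l\eta_lp_{j,l}\hat c_{j,l}^2,$$

whose conditional mean is at most $\frac12\sum_l\eta_l$. The mirror descent inequality bounds the master's standard regret to level $i$ by

$$\frac{\ln(1/w_i)}{\eta_i}+\sum_l\frac{w_l}{\eta_l}+\frac J2\sum_l\eta_l\le(i^3+13)\sqrt J\le7\cdot2^i\sqrt J.$$

This remains valid when a block's losses depend on earlier blocks. Multiplying by $\tau$ gives a cost of at most $10\cdot2^iB$.

*The correct copy.* Let $i$ be the least positive integer with $2^i>m$, so that $2^i\le2(m+1)$. If $2^i>\tau$, then $T\le2^iJ\le4(m+1)B$ and we are done. Otherwise copy $i$ receives exact values of the functions $\ell_t$, whatever the master does. Conditionally on all selected levels and probe times, it faces a fixed sequence from $\mathcal L$.

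Each of its runs has regret at most $CJ_i^q$. This includes an unfinished run, because completing a sequence with copies of its average cannot decrease the regret to its best action. The expected number of runs is at most $4^{-i}J/J_i+1\le2$.

The copy's current action is independent of the level and probe time drawn for the current block. As in Eq. (3), the regret of its actions under the losses $\ell_t$, over the last $\tau-m_i$ rounds of all blocks, is at most

$$4^i\tau\cdot2CJ_i^q\le6\cdot4^{i(1-q)}B\le6\cdot2^iB.$$

*The other rounds.* A probe has expected length at most $\sum_l4^{-l}2^l\le1$. When copy $i$ is followed, the start of the block, the probe and the $m$ rounds after it cost at most $2m_i+1$ in expectation. With the leftover rounds, this totals at most $(2m_i+2)J\le4\cdot2^iB$.

The three contributions sum to at most $20\cdot2^iB\le40(m+1)B$. $\square$

### 4.2. Relaxing the Assumptions of Theorem 3

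The action set need not be finite. Suppose that it has a subset $\mathcal X'$ of $k$ points such that each $x\in\mathcal X$ has some $x'\in\mathcal X'$ with $\sup_{\ell\in\mathcal L}|\ell(x)-\ell(x')|\le1/T$. Then Theorem 3 holds with its upper bound multiplied by an absolute constant.

Indeed, the lower bound did not use finiteness, and Lemma 2 needed it only in the last step. Passing to $\mathcal X'$ changes each minimum by at most $1/T$. If $v'$ is the largest variance on $\mathcal X'$, then $v\le2v'+2/T^2$. Since $\Psi\le T$, only values $\varepsilon\le1$ with $N(\varepsilon)\le T$ matter, and for these $\gamma\le16T$. Lemma 1 therefore applies on $\mathcal X'$ with parameters $\alpha+O(1/T)$ and $2\gamma$.

There is also an upper bound for convex classes that do not contain the constants. In Lemma 2, use a procedure of accuracy $u$ instead of rescaling. Eq. (4) becomes $\Pr(D>u)\le8N(u)v$, and Eq. (5) gives, for finite $\mathcal X$ and every $a\in(0,1]$,

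$$V(T,m)\le1+IaT+20\sqrt{mT\ln k\int_a^1N(u)\,du}.$$

### 4.3. Switching Competitors

Suppose that the decoupled regret bound $R(J)$ holds against action sequences with at most $s$ switches. Then the probing version has policy regret at most $\frac TJR(J)+5mJ+sm$ against such sequences.

To see this, fix a competitor $y_1,\dots,y_T$. Its loss equals $\ell_t(y_t)$ on all but $sm$ rounds. The subsequence $y_{t_1},\dots,y_{t_J}$ also has at most $s$ switches, so Eq. (3) holds with $y_t$ in place of $y$. The rest of the proof of Theorem 2 is unchanged.

## 5. Discussion

Against an adversary with memory $m$, a measurement costs about $m$ rounds, whichever action is measured. The player can obtain measurements at that price by probing, and the adversary can prevent it from obtaining them much more cheaply. This is why pure exploration determines the minimax policy regret of every convex class that contains the constants.

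Three questions remain open. First, we do not know whether the factor $(\ln k)^{1/3}$ in Theorem 3 is necessary, and it matters when the action set is exponentially large. Second, Theorem 2 preserves computational efficiency, but Lemma 1 relies on the minimax theorem and gives no efficient algorithm. Third, our rates below $T^{2/3}$ need an upper bound on $m$. Using $\lceil\ln T\rceil$ as that bound covers each fixed $m$ for large $T$ at a logarithmic cost, but we have not extended Theorem 4 to $q<1/2$.
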